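# RECOVERING A CAUSAL DIAGRAM FROM ITS PATTERN AND THE EXOGENOUS VARIABLES OF ITS SUBSYSTEMS

Claude

*Autonomous unpublished manuscript*

Kuroki, Kikuchi and Miyakawa showed that, under a forest condition, a causal diagram is determined by its maximally oriented pattern and its exogenous variables. This paper asks for how many subsystems, that is, induced subgraphs, the exogenous variables must be recognized when the condition fails. We assume that there are no latent variables, that the pattern is known, that recognition is free of error, and that each variable has at most $k$ parents. In the worst case over diagrams of all sizes, the number is exactly $2k-1$ if the subsystems are chosen by someone who knows the diagram, exactly $k(k+1)/2$ if they are fixed in advance, and $\Theta(k\log k)$ if they are chosen sequentially. The sequential upper bound is obtained by running a sorting network with $k+1$ wires on the whole diagram at once. The matching lower bound holds also for randomized rules, although complete diagrams need only $k$ subsystems.

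*Key words and phrases:* covered arrow, exogenous variable, maximally oriented pattern, prior knowledge, sequential design, sorting network.

## 1. Introduction

Conditional independencies determine a causal diagram only up to observational equivalence (Verma and Pearl (1991)). The arrows shared by all equivalent diagrams are displayed in the maximally oriented pattern (Meek (1995), Andersson *et al.* (1997)), and the others must be settled by further information. Kuroki *et al.* (2001) considered a very simple kind of information, the list of exogenous variables. They proved that it determines the diagram if the lines of the pattern form a forest and join only vertices without parents.

One triangle of lines is enough to defeat this list. However, exogeneity is relative to the system under study. A variable which is endogenous in the whole system becomes exogenous in a part of it when its direct causes are left outside and held fixed. The same kind of knowledge can therefore be requested again for a subsystem. How many subsystems are needed?

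To our knowledge this question has not been studied, but earlier work suggests two approaches. The first is to find exogenous variables, remove them and repeat, as Shimizu *et al.* (2011) do for linear non-Gaussian models. This can take $n-1$ steps for $n$ variables. He *et al.* (2015) used a related recursion on the roots of chain components in order to count equivalent diagrams. The second approach is to colour the pattern. Hauser and Bühlmann (2014) designed interventions in this way, and Shanmugam *et al.* (2015) exploited the fact that two colour classes of a chordal graph induce a forest. As we will see, colouring gives $k(k+1)/2$ subsystems when each variable has at most $k$ parents. Our main result is that the optimal order is $k\log k$.

Other sources of information have received more attention. Choo *et al.* (2022) characterized the sets of interventions which verify a given diagram, and our Theorem 1 is the counterpart of their result. Questions on the direction of a single edge were studied by Aigner *et al.* (1995) and Pikhurko (2010). Uehara (2026) gave a protocol of expert questions whose length is bounded in terms of the number of non-leaf variables. Our method also contributes to the single-edge setting: given the pattern, $O(\log k)$ rounds of fewer than $n$ questions each are sufficient, and this order is optimal. This extends the parallel sorting theorem of Ajtai *et al.* (1983) from complete diagrams to all equivalence classes.

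Section 2 gives definitions, and section 3 collects the known results which we use. In section 4, we characterize the families of subsystems which determine a diagram, and then prove the upper and lower bounds for sequential choice.

## 2. Preliminaries

### 2.1. Graph terminology

Let $G$ be a directed acyclic graph on a set $V$ of $n$ vertices. The set of parents of $X$ in $G$ is denoted by $pa(X)$. The *skeleton* of $G$ is obtained by ignoring directions. A *clique* is a set of pairwise adjacent vertices. A *v-structure* is a subgraph $X\to Y\leftarrow W$ with $X$ and $W$ nonadjacent. An arrow $X\to Y$ has *tail* $X$ and *head* $Y$, and it is *covered* if $pa(Y)=pa(X)\cup\{X\}$. A *topological order* lists each vertex after its parents.

We write $[m]=\{1,\dots,m\}$. Logarithms have base 2 unless another base is shown.

### 2.2. Causal diagram and subsystems

A causal diagram is a directed acyclic graph on the observed variables. Its equivalence class $[G]$ consists of the diagrams with the same skeleton and the same v-structures. The *maximally oriented pattern* $Max(G)$ has an arrow where all members of $[G]$ agree, and a line on every other edge. The connected components of the graph on $V$ formed by the lines are the *chain components*. Throughout, $Max(G)$ is assumed to be known.

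A *subsystem* is any set $S\subseteq V$. Its set of exogenous variables is
$$Exo(S)_G=\{X\in S:\ pa(X)\cap S=\emptyset\}.$$
To *examine* $S$ is to learn this set and nothing else. We count examined subsystems regardless of their sizes. A family $\mathcal S$ of subsystems *determines* $G$ if no other $G'\in[G]$ has $Exo(S)_{G'}=Exo(S)_G$ for all $S\in\mathcal S$.

A *sequential rule* chooses each subsystem from $Max(G)$ and the previous answers, and stops only when the examined family determines $G$. Subsystems which are chosen together form a *round*.

For $k\ge1$, let $\mathcal G_k$ be the set of diagrams, with any number of vertices, in which each vertex has at most $k$ parents. The least number of subsystems sufficient to determine every $G\in\mathcal G_k$ is denoted by

- $N_{\rm ver}(k)$, if the family may depend on $G$;
- $N_{\rm seq}(k)$, if it is chosen by a deterministic sequential rule;
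- $N_{\rm fix}(k)$, if it depends only on $Max(G)$.

Clearly $N_{\rm ver}(k)\le N_{\rm seq}(k)\le N_{\rm fix}(k)$.

## 3. Basic results on equivalence and sorting

**PROPOSITION 1.** (Chickering (1995)) *(1) Reversing a covered arrow of $G$ gives a member of $[G]$.*

*(2) If $G'\in[G]$ and $G'\neq G$, then some covered arrow of $G$ is reversed in $G'$.*

*(3) If $G\in\mathcal G_k$, then $[G]\subseteq\mathcal G_k$.* □

**PROPOSITION 2.** (Meek (1995), Andersson *et al.* (1997); see also Kuroki *et al.* (2001), Corollary 1) *The chain components can be ordered so that every arrow of $Max(G)$ points from an earlier component to a strictly later one. All vertices of a component have the same parents in $Max(G)$. A member of $[G]$ can be computed from $Max(G)$ in polynomial time.* □

In particular, no v-structure lies within one chain component.

**PROPOSITION 3.** (Kuroki *et al.* (2001), Theorem 2) *The family $\{V\}$ determines $G$ if (i) no line of $Max(G)$ joins vertices which have parents in $Max(G)$, and (ii) the vertices without parents in $Max(G)$ induce a forest.* □

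We also need sorting networks. The elements of $[q]$ are called *wires*. A *layer* $M$ is a set of disjoint pairs of wires, and the two wires of a pair are *partners*. For $A\subseteq[q]$, let $M(A)$ be obtained by replacing $j$ with $i$ for each pair $\{i,j\}\in M$ such that $i<j$, $j\in A$ and $i\notin A$. Then $|M(A)|=|A|$. For $a\notin A$, the set $M(A\cup\{a\})$ consists of $M(A)$ and one further wire, which is
$$
\begin{cases}
a & \text{if } a \text{ has no partner},\\
\max(a,b) & \text{if } a \text{ has a partner } b\in A,\\
\min(a,b) & \text{if } a \text{ has a partner } b\notin A.
\end{cases}
\tag{3.1}
$$
Layers $M_1,\dots,M_d$ form a *sorting network of depth $d$* if their successive application takes every $p$-element set to $[p]$, for all $p$. By the zero-one principle, this is the usual notion (Knuth (1998), section 5.3.4).

**PROPOSITION 4.** (Batcher (1968), Ajtai *et al.* (1983)) *On $q\ge2$ wires there is a sorting network of depth at most $t(t+1)/2$, where $t=\lceil\log q\rceil$. There is also one of depth $O(\log q)$.* □

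## 4. Identification of causal structure by examining subsystems

### 4.1. Families which determine a causal diagram

We say that $S$ *exposes* a covered arrow $X\to Y$ if it contains $X$ and $Y$ but no parent of $X$.

**THEOREM 1.** *A family $\mathcal S$ determines $G$ if and only if every covered arrow of $G$ is exposed by a member of $\mathcal S$.* □

**PROOF OF THEOREM 1.** Suppose that all covered arrows are exposed, and let $G'\in[G]$ differ from $G$. By Proposition 1, some covered arrow $X\to Y$ of $G$ is reversed in $G'$. If $S$ exposes it, then $X$ belongs to $Exo(S)_G$ but not to $Exo(S)_{G'}$.

Conversely, suppose that a covered arrow $X\to Y$ is not exposed, and reverse it to obtain $G'\in[G]$. Let $S\in\mathcal S$. If $S$ misses $X$ or $Y$, the two diagrams induce the same graph on $S$. Otherwise $S$ contains a common parent of $X$ and $Y$, so that neither is exogenous in $S$ in either diagram. The other vertices keep their parents. Hence all answers agree. *Q.E.D.*

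It follows that the whole system alone can do no more than Proposition 3 states.

**COROLLARY 1.** *Conditions (i) and (ii) of Proposition 3 are also necessary for $\{V\}$ to determine $G$.* □

**PROOF OF COROLLARY 1.** Suppose that $\{V\}$ determines $G$. Let $B$ be a chain component with parent set $P$ in $Max(G)$, and suppose that some vertex of $B$ has at least $j\ge1$ parents in $B$. Let $Y$ be the first such vertex in a topological order, and let $X$ be its last parent in $B$. The other parents of $Y$ in $B$ are parents of $X$, since $B$ contains no v-structure. Also, $X$ has at most $j-1$ parents in $B$. Thus $X\to Y$ is covered and $|pa(X)|=|P|+j-1$.

By Theorem 1, this number is zero. Taking $j=1$ gives (i). Taking $j=2$ shows that no vertex has two parents in its own component. Each component is therefore a tree, which gives (ii). *Q.E.D.*

**THEOREM 2.** *For all $k\ge1$, $N_{\rm ver}(k)=2k-1$ and $N_{\rm fix}(k)=k(k+1)/2$.* □

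**PROOF OF THEOREM 2.** Let $G\in\mathcal G_k$. For each tail $X$ of a covered arrow, let $T(X)$ consist of $X$ and the heads of all covered arrows leaving $X$. A vertex is the head of at most one covered arrow, since two tails would be parents of each other. It therefore lies in at most two of these sets.

A tail $X$ has at most $k-1$ parents. Thus at most $2k-2$ sets $T(X')$ meet $pa(X)$, and each such $X'$ is a proper ancestor of $X$. Proceeding in topological order, give $T(X)$ a label in $[2k-1]$ which differs from the labels of those sets. The union of all sets with the same label as $T(X)$ exposes every covered arrow leaving $X$. Hence $N_{\rm ver}(k)\le2k-1$.

For the reverse inequality, take vertices $X_i,Y_i$ $(1\le i\le k)$ and $W_i$ $(1\le i<k)$ with
$$pa(X_i)=\{Y_1,\dots,Y_{i-1}\},\quad pa(Y_i)=pa(X_i)\cup\{X_i\},\quad pa(W_i)=pa(Y_i)\cup\{Y_i\}.$$
This diagram lies in $\mathcal G_k$, and the $2k-1$ arrows $X_i\to Y_i$ and $Y_i\to W_i$ are covered. A set exposing an arrow of index $j$ misses $Y_i$ for all $i<j$. A set exposing $Y_i\to W_i$ misses $X_i$. So no set exposes two of these arrows.

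Next, fix any member of $[G]$ and colour its vertices greedily in topological order. By Proposition 1, $k+1$ colours suffice to give adjacent vertices different colours. Take the $k(k+1)/2$ unions of two colour classes. If $X\to Y$ is covered in $G$, each parent of $X$ is adjacent to both $X$ and $Y$, and so has a third colour. The arrow is therefore exposed, and $N_{\rm fix}(k)\le k(k+1)/2$.

Finally, consider the class of complete diagrams on $k+1$ vertices. Any two vertices $X,Y$ come last in some member. The arrow between them is then covered, and only $\{X,Y\}$ exposes it. A fixed family must therefore contain every pair. *Q.E.D.*

In particular, $N_{\rm seq}(1)=1$ and $N_{\rm seq}(2)=3$.

### 4.2. Sequential selection by a sorting network

**THEOREM 3.** *Let a sorting network of depth $d$ on $q=k+1$ wires be given. Then a deterministic sequential rule determines every $G\in\mathcal G_k$ in $d$ rounds and in polynomial time. Each round examines at most $q$ disjoint subsystems, each of which induces a forest in the skeleton. Consequently*
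$$N_{\rm seq}(k)=O(k\log k).\qquad\square$$

In a complete diagram we could place one vertex on each wire and sort the vertices into causal order. In general a vertex lies in many cliques, and different cliques may send it to different wires. We will show that such a conflict always reveals enough arrows to cut the diagram into parts which can be wired separately. In each part, the wires of the parents which have been cut off are kept in reserve.

A *state* consists of an ordered partition of $V$ into nonempty *blocks*, a set $Z(B)\subseteq[q]$ of reserved wires for each block $B$, and a map $w:V\to[q]$, such that:

(a) Every arrow of $G$ between different blocks points from the earlier block to the later one.

(b) All vertices of a block $B$ have the same set $P(B)$ of parents outside $B$.

(c) No v-structure lies within one block.

(d) $|Z(B)|=|P(B)|$ and $w(B)\cap Z(B)=\emptyset$, and adjacent vertices of one block have different wires.

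By (a), $P(B)$ can be read from the partition and the skeleton. For $X\in B$, put
$$L(X)=Z(B)\cup w(pa(X)\cap B).$$
The rule does not know $L(X)$. Since $pa(X)\cap B$ is a clique by (c), condition (d) gives
$$|L(X)|=|pa(X)|,\qquad w(X)\notin L(X).\tag{4.1}$$

For a layer $M$, an *$M$-edge* is an edge whose ends lie in one block and have wires which are partners in $M$. The proof of Theorem 3 rests on four lemmas, the first of which is well known.

**LEMMA 1.** *A directed acyclic graph can be computed from its skeleton and the number of parents of each vertex.* □

**PROOF OF LEMMA 1.** Some vertex has no parent. Direct its edges away from it, delete it, subtract one from the numbers of its neighbours, and repeat. *Q.E.D.*

**LEMMA 2.** *Given a state and a layer $M$, one can partition $V$ into at most $q$ subsystems whose induced edges are exactly the $M$-edges. These edges form a forest, and examining the subsystems reveals all their directions.* □

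**PROOF OF LEMMA 2.** Divide each block into *cells*, putting two vertices together if their wires are equal or are partners. By (d), a block $B$ has at most $q-|P(B)|$ cells. We label the vertices with elements of $[q]$, taking the blocks in order. When $B$ is reached, the vertices of $P(B)$ have been labelled, and they carry at most $|P(B)|$ labels. We can therefore give the cells of $B$ distinct labels, none of which occurs on $P(B)$. Let $S_\ell$ be the set of vertices with label $\ell$.

An arrow entering $B$ from another block has its tail in $P(B)$, so its ends have different labels. Hence an edge within $S_\ell$ lies within a cell, and it is an $M$-edge by (d). Conversely, every $M$-edge lies within a cell.

If $X\in S_\ell$ had two parents in $S_\ell$, they would be adjacent by (c), and both would have the partner of $w(X)$ as their wire. This contradicts (d). So each vertex of $S_\ell$ has at most one parent in $S_\ell$. Since $G$ is acyclic, $S_\ell$ induces a forest. Moreover, $Exo(S_\ell)_G$ gives the number of parents of each vertex in this forest, and Lemma 1 applies. *Q.E.D.*

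The next lemma performs the cut. Its second half is a partition refinement of the kind used in lexicographic breadth-first search (Rose *et al.* (1976)).

**LEMMA 3.** *Let $U,X,Y$ be distinct vertices in a block $B$ of a state. Suppose that $U\to X$ is known, and that $Y$ is adjacent to $X$ but not to $U$. Then, without any examination, one can compute a state with a strictly finer partition, the same map $w$ and the same sets $L(\cdot)$.* □

**PROOF OF LEMMA 3.** Delete $U$ and its neighbours from the skeleton on $B$, and let $C$ be the connected component containing $Y$. For $W\in C$, take a shortest path from $X$ to $W$ within $C\cup\{X\}$, and prefix $U$ to it. The resulting path has no chord and begins with $U\to X$. By (c), it is directed throughout. Thus every vertex of $C$ is a descendant of $U$.

Suppose that $W\to T$ with $W\in C$ and $T\in B\setminus C$. By the definition of $C$, the vertex $T$ is adjacent to $U$. It is also a descendant of $U$, so $U\to T\leftarrow W$ is a v-structure, contrary to (c). Hence all edges between $B\setminus C$ and $C$ point into $C$.

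Call an ordered partition of $B$ *forward* if all arrows between its parts point from earlier parts to later ones. We have shown that $(B\setminus C,\,C)$ is forward. For a forward partition and $W\in B$, let $R(W)$ be the set of neighbours of $W$ in earlier parts. This set is known, and it consists of the parents of $W$ which lie in $B$ but outside the part of $W$.

If $W\to W'$ lies within one part, then each $T\in R(W')$ is adjacent to $W$ by (c), so $R(W')\subseteq R(W)$. Therefore, if $R$ is not constant on some part, we may split that part according to the value of $R$ and list the pieces by nonincreasing $|R|$. The new partition is again forward. Recompute $R$ and repeat until $R$ is constant on every part.

Replace $B$ by the resulting sequence of parts. A part $B'$ with constant value $R$ has $P(B')=P(B)\cup R$, so (a), (b) and (c) hold. Put $Z(B')=Z(B)\cup w(R)$. For each $W\in B'$, the set $R\cup\{W\}$ is a clique in $B$. Its wires are therefore distinct and outside $Z(B)$, which gives (d). Finally, $pa(W)\cap B=R\cup(pa(W)\cap B')$, so $L(W)$ is unchanged. *Q.E.D.*

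Call a state *$M$-stable* if, for every $M$-edge $U\to X$, each neighbour $Y\ne U$ of $X$ in the same block is adjacent to $U$. This imitates, for $M$-edges, the property in Lemma 1 of Kuroki *et al.* (2001).

**LEMMA 4.** *Suppose that a state is $M$-stable and that the directions of its $M$-edges are known. Then one can compute $Z'$ and $w'$ which form a state with the same partition, and whose sets $L'(X)$ satisfy*
$$L'(X)=M(L(X)),\qquad L'(X)\cup\{w'(X)\}=M\bigl(L(X)\cup\{w(X)\}\bigr)\tag{4.2}$$
*for every $X\in V$.* □

**PROOF OF LEMMA 4.** Put $Z'(B)=M(Z(B))$, which has $|P(B)|$ elements. Let $w'(X)$ be the unique element of $M(L(X)\cup\{w(X)\})\setminus M(L(X))$. By (3.1), to compute $w'(X)$ we need only know whether $w(X)$ has a partner in $L(X)$. For $X\in B$, this happens exactly when $w(X)$ has a partner in $Z(B)$ or $X$ is the head of an $M$-edge. So $w'$ is computable.

Fix $X\in B$. List the clique $(pa(X)\cap B)\cup\{X\}$ in topological order as $X_1,\dots,X_s=X$, and put
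$$A_i=Z(B)\cup\{w(X_1),\dots,w(X_i)\},\qquad 0\le i\le s.$$
Then $A_{i-1}\subseteq L(X_i)$, with equality for $i=s$.

We claim that if $w(X_i)$ has a partner $b\in L(X_i)$, then $b\in A_{i-1}$. This is clear if $i=s$ or $b\in Z(B)$. Otherwise $b=w(U)$ for an $M$-edge $U\to X_i$, and $X_i\to X$. By stability, $U$ is adjacent to $X$, and by acyclicity $U\to X$. Hence $U=X_j$ for some $j<i$, which proves the claim.

By the claim, (3.1) gives the same wire whether $w(X_i)$ is added to $A_{i-1}$ or to $L(X_i)$. Thus $M(A_i)$ is the disjoint union of $M(A_{i-1})$ and $\{w'(X_i)\}$. Since $M(A_0)=Z'(B)$, we obtain
$$M(L(X))=M(A_{s-1})=Z'(B)\cup w'(pa(X)\cap B)=L'(X).$$
Together with the definition of $w'$, this proves (4.2) and shows that $w'(X)\notin L'(X)$. So, for every $X\in B$, the wire $w'(X)$ lies outside $Z'(B)$ and differs from the new wires of the parents of $X$ in $B$. This is condition (d). *Q.E.D.*

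**PROOF OF THEOREM 3.** Take the chain components, ordered as in Proposition 2, as the initial blocks. They satisfy (a), (b) and (c). Let $Z(B)$ consist of the first $|P(B)|$ wires. Compute any $G_0\in[G]$ and go through its vertices in topological order. Give $X\in B$ a wire outside $Z(B)$ which differs from the wires of its $G_0$-parents in $B$. At most $k$ wires are excluded, since $G_0\in\mathcal G_k$. This gives a state.

For each layer $M=M_1,\dots,M_d$ in turn, carry out the following steps.

1. Examine the subsystems of Lemma 2, and so learn the directions of the $M$-edges.
2. While the state is not $M$-stable, apply Lemma 3 to a triple which violates stability.
3. Apply Lemma 4.

Refinement creates no new $M$-edges, so the directions needed in steps 2 and 3 are always known. Lemma 3 is applied at most $n-1$ times in all, and every step takes polynomial time.

Let $X$ have $p$ parents. By (4.1), the initial sets $L(X)$ and $L(X)\cup\{w(X)\}$ have $p$ and $p+1$ elements. Step 2 leaves both unchanged, and step 3 applies the current layer to both. Since the network sorts, they end as $[p]$ and $[p+1]$. Hence, at the end,
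$$w(X)=|pa(X)|+1\qquad\text{for every }X\in V.$$
Lemma 1 now gives $G$. Any member of $[G]$ with the same answers would lead to the same output, so the examined family determines $G$. At most $qd$ subsystems are used, and Proposition 4 gives the stated order. *Q.E.D.*

The rule uses the answers only to direct the $M$-edges. It therefore applies also when an expert is asked about single edges.

**COROLLARY 2.** *Let $k\ge2$. Given $Max(G)$, every $G\in\mathcal G_k$ can be determined in $O(\log k)$ rounds, each of which asks for the directions of at most $n-1$ edges. In the worst case, $\Omega(\log k)$ such rounds are necessary.* □

**PROOF OF COROLLARY 2.** In step 1, ask for the directions of the $M$-edges, which form a forest. For the lower bound, take a disjoint union of complete diagrams on $q=k+1$ vertices each. Its class has $(q!)^{n/q}$ members, and a round has fewer than $2^n$ outcomes. So at least $(\log q!)/q$ rounds are needed. *Q.E.D.*

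### 4.3. A lower bound for sequential selection

A complete diagram on $k+1$ vertices is determined by $k$ subsystems, by removing the exogenous variable repeatedly. Moreover, by Theorem 2, every member of $\mathcal G_k$ is determined by some family of $2k-1$ subsystems. Nevertheless, the logarithm in Theorem 3 cannot be removed.

**THEOREM 4.** *(1) There are equivalence classes in $\mathcal G_k$ without v-structures such that every sequential rule, even a randomized one, examines in expectation at least*
$$(3-o(1))\,k\log_3k\qquad(k\to\infty)$$
*subsystems for some member of the class. Hence $N_{\rm seq}(k)=\Theta(k\log k)$.*

*(2) The same holds with the bound $(1/6-o(1))\,k\log k$ for classes with only $2^{O((\log k)^3)}$ vertices.* □

We arrange many cliques in a tree, so that a subsystem which is informative about one clique says nothing about a proportionate share of the cliques below it.

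**LEMMA 5.** *Let $D_1,\dots,D_g$ be subsets of $[m]$ of size at most $a$, and let $\lambda>0$. Suppose that every nonempty $T\subseteq[m]$ meets $D_i$ for at least $\lambda g\log|T|$ indices $i$. Then, for every $h\ge1$, there is an equivalence class without v-structures, with $m(1+g+\dots+g^{h-1})$ vertices and at most $(h-1)a+m-1$ parents per vertex, such that every randomized sequential rule examines in expectation at least $\lambda h\log m!$ subsystems for some member.* □

**PROOF OF LEMMA 5.** For each word $\sigma$ of length $|\sigma|<h$ over the alphabet $[g]$, take a separate copy $K_\sigma$ of $[m]$. For words of length at most $h$, define sets $Q_\sigma$ as follows. For the empty word, $Q_\sigma$ is empty. The set $Q_{\sigma i}$ is the union of $Q_\sigma$ and the copy of $D_i$ in $K_\sigma$.

Choose a linear order on each $K_\sigma$. Let the parents of $X\in K_\sigma$ be the vertices of $Q_\sigma$ together with the predecessors of $X$ in $K_\sigma$. This is an acyclic diagram with the stated size and number of parents. By induction, $Q_\sigma\cup K_\sigma$ is a clique, so there is no v-structure. The skeleton does not depend on the orders, and hence all these diagrams are equivalent.

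Fix a subsystem $S$, and put $t_\sigma=|S\cap K_\sigma|$. Call $\sigma$ *open* if $S\cap Q_\sigma=\emptyset$, and *active* if in addition $|\sigma|<h$ and $t_\sigma\ge1$. These notions do not depend on the orders. The exogenous variables of $S$ are exactly the first elements of the sets $S\cap K_\sigma$ with $\sigma$ active.

Let $u_j$ be the proportion of open words among those of length $j$. If $\sigma$ is not open, then no $\sigma i$ is open. If $\sigma$ is active, then at least $\lambda g\log t_\sigma$ of the words $\sigma i$ are not open. Therefore
$$\lambda\sum_{\sigma\text{ active}}g^{-|\sigma|}\log t_\sigma\ \le\ \sum_{j=0}^{h-1}(u_j-u_{j+1})\ \le\ 1.\tag{4.3}$$

Now choose the orders independently and uniformly, and run a deterministic rule. Each answer restricts the orders of the different $K_\sigma$ separately. At any time, the choices compatible with the answers therefore form a product set $\prod_\sigma\Omega_\sigma$, on which the conditional distribution is uniform. Put
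$$\Phi=\sum_{|\sigma|<h}g^{-|\sigma|}\log|\Omega_\sigma|.$$
Initially $\Phi=h\log m!$, and $\Phi=0$ when the rule stops.

Let $S$ be the next subsystem. If $\sigma$ is not active, then $\Omega_\sigma$ is unchanged. If $\sigma$ is active, then $\Omega_\sigma$ is divided into at most $t_\sigma$ parts, and each part is selected with probability proportional to its size. The expected decrease of $\log|\Omega_\sigma|$ is the entropy of this selection, which is at most $\log t_\sigma$. By (4.3), the conditional expected decrease of $\Phi$ is at most $1/\lambda$.

Let $N$ be the number of examined subsystems, and assume $E(N)<\infty$, since otherwise there is nothing to prove. Summing over the steps gives
$$h\log m!\ \le\ \sum_{i\ge1}\frac{\Pr(N\ge i)}{\lambda}=\frac{E(N)}{\lambda}.$$
For a randomized rule, we condition on its random choices and obtain the same inequality. Some choice of the orders attains at least the average. *Q.E.D.*

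**PROOF OF THEOREM 4.** (1) Let $D_1,\dots,D_m$ be the singletons, so that $g=m$ and $a=1$. Every positive integer $t$ satisfies $t\ge3\log_3t$, so we may take $\lambda=3/(m\log3)$. For large $k$, put $m=\lceil k/\log k\rceil$ and $h=k+2-m$. The class in Lemma 5 lies in $\mathcal G_k$, and the bound is
$$\frac{3h}{m}\log_3m!\ \ge\ 3h\log_3(m/e)=(3-o(1))\,k\log_3k.$$
With Theorem 3, this gives $N_{\rm seq}(k)=\Theta(k\log k)$.

(2) We use the familiar set system of low-degree polynomials (e.g. Nisan and Wigderson (1994)). For large $k$, put $m=\lfloor k/3\rfloor$ and $r=\lceil\log m\rceil$, and take a prime $p$ with $r^2\le p\le2r^2$. The $p^r\ge m$ polynomials of degree less than $r$ over $\mathbb F_p$ fall into groups of $p$ which differ only in the constant term. Identify $[m]$ with $m$ polynomials taken from $\lceil m/p\rceil$ groups.

For $x,y\in\mathbb F_p$, let $D_{x,y}=\{f\in[m]:f(x)=y\}$. Each of these $g=p^2$ sets contains at most one polynomial from each group, so we may take $a=\lceil m/p\rceil$.

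Given a nonempty $T\subseteq[m]$, select $s=\lceil\log|T|\rceil\le r$ of its members. Each lies in $p$ of the sets, and any two lie together in fewer than $r$ of them. Hence $T$ meets at least
$$sp-r\binom s2\ \ge\ \frac{sp}{2}$$
sets, and we may take $\lambda=1/(2p)$.

Put $h=p$. For large $k$, each vertex has at most $2m+p\le k$ parents. There are at most $mp^{2p}=2^{O((\log k)^3)}$ vertices, and the bound of Lemma 5 is $\frac12\log m!=(1/6-o(1))\,k\log k$. *Q.E.D.*

### 4.4. Example

Consider the first four variables in Figure 1 of Kuroki *et al.* (2001):
$$X_1\to X_2,\qquad X_1\to X_3,\qquad X_2\to X_3,\qquad X_2\to X_4.$$
All four edges are lines in the pattern. The covered arrows are $X_1\to X_2$ and $X_2\to X_3$. The whole system exposes only the first, in agreement with their observation that the exogeneity of $X_1$ leaves $X_2-X_3$ undirected. By Theorem 1, it is enough to add the subsystem $\{X_2,X_3\}$.

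Table 1 shows the rule of Theorem 3 for $k=2$. It starts from a single block with wires $(w(X_1),\dots,w(X_4))=(3,2,1,3)$.

Table 1. A run of the sequential rule.

| Layer | Subsystems | Arrows found | New wires |
|---|---|---|---|
| $\{1,2\}$ | $\{X_2,X_3\},\ \{X_1,X_4\}$ | $X_2\to X_3$ | $(3,1,2,3)$ |
| $\{2,3\}$ | $\{X_1,X_3,X_4\},\ \{X_2\}$ | $X_1\to X_3$ | $(2,1,3,2)$ |
| $\{1,2\}$ | $\{X_1,X_2,X_4\},\ \{X_3\}$ | $X_1\to X_2\to X_4$ | $(1,2,3,2)$ |

In the third round, comparison with $X_1$ sends $X_2$ to wire 2, while comparison with $X_4$ would keep it on wire 1. Lemma 3 removes the conflict by making $\{X_4\}$ a separate block with reserved wire 1. The final wires show that the numbers of parents are $0,1,2,1$, which determines the diagram.

For such a small $k$, the fixed family of Theorem 2 is cheaper. For $k=127$, however, Batcher's network gives at most $128\times28=3584$ subsystems, whereas a fixed family may need $8128$.

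## 5. Conclusion

When the pattern is known and each variable has at most $k$ parents, the worst-case number of subsystems needed is $2k-1$ for verification, $k(k+1)/2$ for a fixed family and $\Theta(k\log k)$ for sequential selection. The sequential rule uses only subsystems which are forests, so the situation treated by Kuroki *et al.* (2001) suffices to attain the optimal order for general diagrams.

We have not determined the leading constant of $N_{\rm seq}(k)$, and our upper bound inherits the large constant of the network of Ajtai *et al.* (1983). It also remains open whether the order $k\log k$ can be reached without a sorting network of logarithmic depth.
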